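# Exact Scaling of the Age of Information in Energy-Harvesting Random Access With Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $U$ devices with battery capacity $E$ and energy-harvesting rate $\eta$ that send status updates over a slotted channel without feedback. The gateway applies successive interference cancellation within each slot, with a fixed decoding threshold $\gamma$. Let $k=\lfloor 1/\gamma\rfloor+2$ and let $L=\ln\min\{E,U\eta\}$ grow. If sensor readings are frequent enough, the minimum average age of information (AoI) over all protocols with independent stationary devices is asymptotic to a constant times $U/L^{1-1/k}$. We determine this constant, the maximum throughput, and the best decay rate of the age-violation probability. The constants are explicit for $\gamma>1$ and given by a variational formula otherwise. We then prove that protocols that empty the battery at every transmission have average AoI at least $(1-o(1))kU/(2(k-1)\ln L)$. Battery-dependent slotted ALOHA attains this bound if $E\ge U\eta$ and readings arrive at least as often as energy. Under these conditions, it can also be tuned to attain the maximum throughput. Emptying the battery then costs no throughput asymptotically, but it reduces the AoI gain from interference cancellation to the order of its logarithm.

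## I. Introduction

Many Internet of Things applications rely on fresh measurements from a large number of uncoordinated sensors. Freshness is commonly quantified by the age of information (AoI) [1]. On a collision channel with $U$ devices and no feedback, slotted ALOHA achieves an average AoI of about $eU$ [2], and the best backoff-type protocol achieves about $2.156\,U$ [3]. An AoI that is sublinear in $U$ requires decoding many packets per slot.

Ngo, Durisi, Graell i Amat, Munari, and Lázaro [4] studied slotted ALOHA with energy-harvesting devices. In their protocol, a device transmits with a battery-dependent probability and spends its whole battery on the packet. Different battery levels thus produce different received powers, which the gateway exploits through successive interference cancellation (SIC). By numerical optimization for a battery of eight units, they found that SIC improves the AoI and that the throughput-optimal policy is not AoI-optimal. They deferred transmission with only part of the stored energy to later work. Their study raises two questions. How much freshness can harvested energy buy through SIC? How much of it is lost by emptying the battery?

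Random access with randomized power has mostly been analyzed for restricted receivers or prescribed power levels. Xu *et al.* [5] optimized the power distribution when at most two packets are decoded. Kumar *et al.* [6] computed the throughput for widely spaced levels and a decoding threshold above one. The closest result to ours is by Choi [7], who obtained a throughput of order $\sqrt Q$ with $Q$ preconfigured levels. Ding *et al.* [8] compared the AoI of two level designs and suggested optimizing the spacing. To our knowledge, no sharp limit over all power distributions is known for either the throughput or the AoI.

This paper derives these limits for a threshold-based SIC receiver and independent stationary devices. The devices may differ from one another and may use arbitrary memory. Let $E$ be the battery capacity, $\eta$ the harvesting rate, and $\gamma$ the threshold, and let $L=\ln\min\{E,U\eta\}\to\infty$. When readings are frequent enough, the best throughput is of order $L^{1-1/k}$ and the best average AoI is of order $U/L^{1-1/k}$, where $k=\lfloor1/\gamma\rfloor+2$ (Theorem 1). The square-root law is therefore specific to $\gamma>1$: the exponent is $2/3$ for $1/2<\gamma\le1$, it is $3/4$ for $1/3<\gamma\le1/2$, and so on. We also find the leading constants. For $\gamma>1$, which covers the code rate used in [4], the minimum average AoI satisfies
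$$\bar\Delta^*\sim\frac{U}{\sqrt{8(1-\ln2)\log_\gamma\min\{E,U\eta\}}}.$$

Protocols that empty the battery behave very differently (Theorem 2). For $\gamma>1$, their average AoI is at least $(1-o(1))U/\ln\ln\min\{E,U\eta\}$. The policies of [4] attain this bound if $E\ge U\eta$ and readings arrive at least as often as energy. The loss arises because a device that refreshes often must also discharge its accumulated energy often, and these strong packets block the weaker ones.

Our converse combines Poisson approximation [9] with the Harris inequality [10]. A similar use of positive correlation appears in group testing [11]. It also extends a single-source bound of Feng and Yang [12] to packets of unequal reliability.

*Notation:* We write $[m:n]=\{m,\dots,n\}$, and $a\sim b$ if $a/b\to1$. The letter $C$ denotes positive constants that may change between occurrences and do not depend on $U$, $E$, $\eta$, or $\alpha$. We use the Chernoff bounds
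$$\mathbb P[Z\le\lambda/2]\le e^{-\lambda/8},\qquad \mathbb P[Z\le m]\le e^{-\lambda}(e\lambda/m)^m\quad(0<m\le\lambda),\tag{1}$$
where $Z$ has mean $\lambda$ and is either Poisson or a sum of independent $[0,1]$-valued variables.

## II. System Model

There are $U$ slot-synchronous devices and one gateway. In every slot, each device obtains a new reading with probability $\alpha$ and an energy unit with probability $\eta$. All these arrivals are independent.

*1) Energy Harvesting:* Let $B_j(t)\in[0:E]$ be the battery level of device $j$ at the start of slot $t$, and let $X_j(t)\in[0:B_j(t)]$ be the energy it spends in that slot. If $X_j(t)>0$, the device sends one packet and harvests nothing. Otherwise, it stores the arriving unit, if any, unless its battery is full.

*2) Medium Access Protocol:* A device chooses $X_j(t)$ based on its readings up to slot $t$, its energy arrivals before slot $t$, and private randomness. A packet may carry any reading obtained so far. A *protocol* is a collection of such rules under which the devices are independent and each device's processes are jointly stationary. This models steady-state operation with no feedback and no common time reference. It allows timers, retransmissions, and device-specific sequences with independent uniform offsets. By stationarity,
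$$\mathbb E[X_j(t)]\le\eta.\tag{2}$$

A protocol is *battery-emptying* if $X_j(t)\in\{0,B_j(t)\}$. An example is a *$\boldsymbol\pi$-policy* [4], under which a device at level $b$ sends a new reading with probability $\pi_b$, using all $b$ units.

*3) Decoding:* Let $b_1\ge b_2\ge\cdots$ be the packet energies in a slot. Packet $i$ is decoded if and only if
$$b_l\ge\gamma\Big(N_0+\sum_{l'>l}b_{l'}\Big)\quad\text{for all }l\le i,\tag{3}$$
where $N_0>0$ is the noise energy. For code rate $R$ and $\gamma=2^{2R}-1$, this is strongest-first SIC as in [4], with the finite-blocklength error probability replaced by its large-blocklength limit. Two properties follow from (3).

- **(P1)** If a packet is decoded, so is every packet with at least its energy. It is still decoded if other packets are deleted.
- **(P2)** At most $C(1+\ln(b''/b'))$ packets with energies in $[b',b'']$ are decoded in a slot. Indeed, with $m=\lceil e/\gamma\rceil$, decoded packets satisfy $b_l\ge e\,b_{l+m}$.

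*4) Age of Information:* Let $\Delta_j(t)\ge1$ be the age, at the start of slot $t$, of the freshest decoded reading of device $j$. The age-violation probability (AVP) and the average AoI are
$$\zeta(\theta)=\frac1U\sum_j\mathbb P[\Delta_j(0)>\theta],\qquad\bar\Delta=\int_0^\infty\zeta(\theta)\,\mathrm d\theta.$$
The throughput $S$ is the mean number of packets decoded per slot. We denote the optimal values over all protocols by $\zeta^*(\theta)$, $\bar\Delta^*$, and $S^*$.

*5) Asymptotic Regime:* We fix $\gamma>0$ and $N_0$, and define
$$k=\lfloor1/\gamma\rfloor+2,\quad L=\ln\min\{E,U\eta\},\quad G=L^{1-1/k},\quad T=U/G.$$
Limits are taken along any sequence of parameters $(U,E,\eta,\alpha)$ with $L\to\infty$, and estimates are meant for sufficiently large $L$. Note that $U\ge e^L$ and $k-2\le1/\gamma<k-1$.

## III. Successful Delivery Probability

In a *Poisson slot* with intensity $\mu$, the numbers of packets with energies $b=1,2,\dots$ are independent Poisson variables with means $\mu(b)$. Let $w_\mu(b)$ be the probability that one additional packet of energy $b$ is decoded. By (P1), it is nonincreasing in $\mu$. The mean number of decoded packets of energy $b$ is $\mu(b)w_\mu(b)$.

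### A. The Jamming Constant

For a vector $\boldsymbol x$ of log-energies, define the *margin*
$$\Gamma(\boldsymbol x)=1+\frac1\gamma-\sum_l e^{x_l-\max\boldsymbol x}.$$
It is the additional noise and interference that the strongest of these packets can tolerate, relative to its own energy. We call $\boldsymbol x\in\mathbb R^k$ *jammed* if $\Gamma(\boldsymbol x)\le0$. If a slot contains $k$ jammed packets, then by (P1) and $N_0>0$, neither the strongest of them nor any weaker packet is decoded. Let
$$\kappa(\ell)=\frac1{k!}\inf_\nu\ \nu^{\otimes k}\{\boldsymbol x:\Gamma(\boldsymbol x)\le0\},$$
where $\nu$ ranges over the probability distributions on $[0,\ell]$.

**Lemma 1 (Jamming constant).** *The limit $\kappa=\lim_{\ell\to\infty}\ell^{k-1}\kappa(\ell)$ exists, equals $\sup_\ell\ell^{k-1}\kappa(\ell)$, and lies in $(0,\infty)$. If $\gamma>1$, then $\kappa=\frac12\ln\gamma$.*

*Proof:* Every $k$-tuple of diameter at most $d_0=\ln((k-1)\gamma)>0$ is jammed. Hence $\kappa(d_0)=1/k!$ and $\kappa(\ell)>0$ for all $\ell$. The function $\psi(\ell)=\kappa(\ell)^{-1/(k-1)}$ is nondecreasing. Split $[0,\ell_1+\ell_2]$ at $\ell_1$ and count only the tuples that lie within one part. This gives
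$$\kappa(\ell_1+\ell_2)\ge\min_{0\le v\le1}\big[v^k\kappa(\ell_1)+(1-v)^k\kappa(\ell_2)\big]=(\psi(\ell_1)+\psi(\ell_2))^{1-k}.$$
Thus $\psi$ is subadditive, and Fekete's lemma yields $\psi(\ell)/\ell\to\inf_\ell\psi(\ell)/\ell$. The limit therefore exists, equals the supremum, and is at least $d_0^{k-1}/k!$.

Taking $\nu$ uniform shows that $(k-1)!\,\kappa$ is at most the volume of $\{\boldsymbol y\in\mathbb R_+^{k-1}:\sum_le^{-y_l}\ge1/\gamma\}$. For $k\ge3$, this volume is finite: if $y_1$ is the largest coordinate, then $1/\gamma\ge k-2$ forces $1-e^{-y_l}\le e^{-y_1}$ for all $l\ge2$.

For $k=2$, that is, $\gamma>1$, take $\nu$ uniform on $\lceil\ell/\ln\gamma\rceil$ points spaced by more than $\ln\gamma$. Only equal points are jammed, so $\ell\kappa(\ell)\le\frac12\ln\gamma=d_0/2$. ∎

For a nondecreasing function $f\ge0$ on $[0,1)$, define
$$c_f=\Big(\frac1\kappa\int_0^\infty f(e^{-u})^k\,\mathrm du\Big)^{1/k}.\tag{4}$$
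The three metrics will correspond to
$$f_S(p)=p,\qquad f_\Delta(p)=\frac p{2-p},\qquad f_\zeta(p)=-\ln(1-p).$$
We denote their constants, which are finite, by $c_S$, $c_\Delta$, and $c_\zeta$.

### B. A Bound for All Energy Distributions

**Lemma 2 (Single-slot converse).** *Let $f$ be nondecreasing on $[0,1]$ with $0\le f(p)\le Cp$. Uniformly over all intensities $\mu$ supported on $[1,e^L]$,*
$$\sum_b\mu(b)f(w_\mu(b))\le(c_f+o(1))G.$$

*Proof:* Let $\ell=\ln^2L$. Split the log-energy range $[0,L]$ into $M=\lceil L/\ell\rceil$ intervals of length at most $\ell$, numbered from the top. Let $m_i$ be the mass of interval $i$, let $e^{-h_i}$ be the probability that it contains no $k$ jammed packets, and let $H_i=h_1+\dots+h_i$. The intervals are independent, so $w_\mu(b)\le e^{-H_{i-1}}$ on interval $i$. The event that this interval contains exactly $k$ packets and that they are jammed gives
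$$h_i\ge1-e^{-h_i}\ge e^{-m_i}m_i^k\kappa(\ell).\tag{5}$$

Call the interval *dense* if $m_i>1/\ell$. Thinning a dense interval to mass $1/\ell$ and applying (5) and Lemma 1, we get $h_i\ge\ell^{1-2k}/C$. By (P2), the mean number of packets decoded in interval $i$ is at most $C\ell e^{-H_{i-1}}$. Summing a geometric series and using $f(p)\le Cp$, we see that the dense intervals contribute at most $C\ell^{2k}=o(G)$.

Set $\tilde h_i=0$ on the dense intervals and $\tilde h_i=e^{-1/\ell}\kappa(\ell)m_i^k$ on the others, and let $\tilde H_i$ be the partial sums. Then $\tilde h_i\le\min\{h_i,\ell^{-k}\}$. By Hölder's inequality, the other intervals contribute at most
$$M^{1-1/k}\Big(\frac{e^{1/\ell}}{\kappa(\ell)}\sum_i\tilde h_if(e^{-\tilde H_{i-1}})^k\Big)^{1/k}.$$
The sum is a Riemann sum of a nonincreasing function. It exceeds the integral in (4) by at most $\ell^{-k}f(1)^k$. Finally, $M^{k-1}/\kappa(\ell)\sim L^{k-1}/\kappa$. ∎

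### C. A Matching Energy Distribution

We attain this bound by placing copies of a nearly optimal $\nu$ along the log-energy axis. The copies are slightly stretched and dithered, so that packets that are not jammed also tolerate the noise and all weaker packets.

**Lemma 3 (Energy design).** *Let $f\in\{f_S,f_\Delta,f_\zeta\}$ and $0<c<c_f$. There exist $\epsilon>0$, loads $g_1,\dots,g_J>0$, and $p_1,\dots,p_J\in(0,1)$, all independent of $L$, such that $\sum_ig_if(p_i)>c$ and the following holds. There are distributions $\rho_1,\dots,\rho_J$ on the integers in $[e^{\epsilon L},e^{(1-\epsilon)L}]$, with atoms at most $e^{-\epsilon L/2}$, for which $\mu=G\sum_ig_i\rho_i$ satisfies*
$$\sum_b\rho_i(b)w_\mu(b)\ge p_i-o(1),\qquad i\in[1:J].$$

*Proof:* Choose $0=u_0<\dots<u_J$ and $\epsilon\in(0,1/4)$ such that $(I/\kappa')^{1/k}>c$, where
$$p_i=e^{-u_i},\quad I=\sum_if(p_i)^k(u_i-u_{i-1}),\quad\kappa'=\kappa\Big(\frac{1+3\epsilon}{1-2\epsilon}\Big)^{k-1}.$$
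This is possible because $I$ is a lower Riemann sum for the integral in (4). Set
$$s_i=\frac{f(p_i)^k(u_i-u_{i-1})}{I},\qquad g_i=\Big(\frac{(u_i-u_{i-1})s_i^{k-1}}{\kappa'}\Big)^{1/k}.$$
Then $\sum_is_i=1$ and $\sum_ig_if(p_i)=(I/\kappa')^{1/k}>c$.

Let $\ell=\ln^2L$ and $\delta=e^{-\epsilon\ell/4}$. Note that $\delta$ vanishes faster than any power of $1/L$, and $e^{-\epsilon L}$ vanishes faster than any power of $\delta$. Place $M=\lfloor(1-2\epsilon)L/((1+3\epsilon)\ell)\rfloor$ disjoint cells of length $(1+3\epsilon)\ell$ in $[\epsilon L,(1-\epsilon)L]$. Starting from the top, assign $M_i=\lfloor s_iM\rfloor$ cells to class $i=1,\dots,J$. Let $\nu$ attain $\kappa(\ell)$ within a factor $1+1/\ell$.

To sample from $\rho_i$, pick a cell of class $i$ uniformly, and let $z_0$ be its lower endpoint. Draw $x$ from $\nu$ and $V$ uniformly from $[0,1]$, and use the energy
$$\big\lceil\exp(z_0+(1+\epsilon)x+\delta V)\big\rceil.$$
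Rounding changes the log-energy by at most $e^{-\epsilon L}$. Every atom is at most $2e^{-\epsilon L}/\delta\le e^{-\epsilon L/2}$. Energies in different cells differ by a factor of at least $e^{\epsilon\ell}=\delta^{-4}$.

Add a tagged packet of class $i$ to the Poisson slot. Each cell has mass $O(\ell L^{-1/k})$. Hence the following events all have vanishing probability:

- The slot contains more than $L$ packets, which has probability $O(G/L)$.
- The tagged packet shares its cell, which has probability $O(\ell L^{-1/k})$.
- Some cell contains more than $k$ untagged packets, which has probability $O(\ell^kL^{-1/k})$.
- Two log-energies are within $\delta^{1+\epsilon/8}$ of each other, which has probability $O(G^2\delta^{\epsilon/8})$.

Call a cell *bad* if it contains exactly $k$ untagged packets and their $x$-values are jammed. The cells are bad independently, each with probability $o(1)$. Over class $i'$, these probabilities sum to at most
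$$(1+1/\ell)\,\kappa(\ell)M_{i'}(g_{i'}G/M_{i'})^k\ \to\ \kappa'g_{i'}^ks_{i'}^{1-k}=u_{i'}-u_{i'-1}.$$
Thus, with probability at least $p_i-o(1)$, none of the four events occurs and no cell of classes $1,\dots,i$ is bad. We show that every packet of these classes then satisfies its inequality in (3).

Consider such a packet, with log-energy $z_1$, and let $z_2>\dots>z_m$ be the smaller log-energies in its cell. The noise and the lower cells contribute at most $(N_0e^{-\epsilon L}+L\delta^4)e^{z_1}\le\delta^2e^{z_1}$. It therefore suffices to show that $\Gamma(\boldsymbol z)\ge\delta^2$ for $\boldsymbol z=(z_1,\dots,z_m)$.

If $m=1$, the margin is $1/\gamma$. If $2\le m\le k-1$, then $m-1\le1/\gamma$, so the margin is at least $1-e^{z_2-z_1}$. In both cases,
$$\Gamma(\boldsymbol z)\ge\tfrac12\delta^{1+\epsilon/8}.\tag{6}$$

If $m=k$, the vector $\boldsymbol x$ of $x$-values is not jammed, so its diameter $d$ exceeds $d_0$. Suppose first that $e^{-d}<\delta^{1-\epsilon/2}$. Then $e^{z_k-z_1}\le2e^{-(1+\epsilon)d}\le2\delta^{1+\epsilon/4}$. Applying (6) to the strongest $k-1$ packets gives
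$$\Gamma(\boldsymbol z)\ge\tfrac12\delta^{1+\epsilon/8}-2\delta^{1+\epsilon/4}\ge\delta^2.$$
Suppose next that $e^{-d}\ge\delta^{1-\epsilon/2}$. Stretching does not increase any term of the sum in $\Gamma$, so
$$\Gamma((1+\epsilon)\boldsymbol x)\ge\Gamma(\boldsymbol x)+e^{-d}-e^{-(1+\epsilon)d}\ge(1-e^{-\epsilon d_0})\delta^{1-\epsilon/2}.$$
The function $\Gamma$ is shift invariant and $2k$-Lipschitz in the maximum norm. Dithering and rounding therefore cost at most $4k\delta$, and again $\Gamma(\boldsymbol z)\ge\delta^2$. ∎

### D. Dependence Across Slots

The approximate analysis in [4] treats the interference in different slots as independent. The next lemma shows that, for devices that transmit rarely, dependence cannot appreciably improve on this approximation.

**Lemma 4 (Comparison with independent slots).** *Let $X_1,\dots,X_U$ be independent stationary transmission processes with $\mathbb P[X_j(t)>0]\le r$. Let $\mu(b)=\sum_j\mathbb P[X_j(t)=b]$ for $b\ge1$, and let $\Lambda=\sum_b\mu(b)$. Condition on one device sending energies $b_1,\dots,b_n$ in $n$ given distinct slots, and let $Q$ be the probability that all these packets are lost. Then*
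$$Q\ge\prod_i(1-w_\mu(b_i))-2n^2r(\Lambda+1).\tag{7}$$
*If the bound $r$ also holds conditionally on each device's past transmissions, then*
$$Q\le\prod_i(1-w_\mu(b_i))+2n^2r(\Lambda+1).\tag{8}$$

*Proof:* The *pattern* of a device is its vector of energies in the $n$ slots. It can be generated as a Bernoulli number of draws from its law conditioned on being nonzero. For every other device, replace this number by a Poisson number with the same mean. Bernoulli and Poisson variables with mean $v$ can be coupled to differ with probability at most $v^2$ [9], so the total error is at most $n^2r\Lambda$. Also add the corresponding Poisson draws for the tagged device, at an error of at most $nr$.

The numbers of copies of the different patterns are now independent Poisson variables, and every slot is a Poisson slot with intensity $\mu$. By (P1), each loss event is increasing in these numbers. Increasing events of independent variables are positively correlated [10], which proves (7).

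Under the additional assumption, the patterns that occupy two or more slots have total mean at most $n^2r\Lambda$. Deleting them leaves independent Poisson slots with intensities at most $\mu$, which proves (8). ∎

## IV. AoI Analysis

**Theorem 1 (Optimal performance).** *Let $L\to\infty$ and $\alpha T\to\infty$. Then*
$$\bar\Delta^*\sim\frac{U}{2c_\Delta L^{1-1/k}},\qquad S^*\sim c_SL^{1-1/k}.$$
*Furthermore, $\liminf\zeta^*(xT)\ge e^{-c_\zeta x}$ for every fixed $x>0$. For every $c<c_\zeta$, we have $\limsup\zeta^*(xT)\le e^{-cx}$ for all sufficiently large fixed $x$. The converse bounds hold for every $\alpha$.*

For $\gamma>1$, we have $k=2$ and $\kappa=\frac12\ln\gamma$, and (4) gives
$$c_S=\frac1{\sqrt{\ln\gamma}},\qquad c_\Delta=\sqrt{\frac{2(1-\ln2)}{\ln\gamma}},\qquad c_\zeta=2\sqrt{\frac{\sum_{i\ge1}i^{-3}}{\ln\gamma}}.$$
The rest of this section proves the theorem.

### A. Converse

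*1) Preliminaries:* Fix a protocol. Let $b^*$ be the largest positive integer such that packets with energies in $[b^*,e^L]$ are sent at a total rate of at least $L^2$ per slot. Set $b^*=0$ if there is none. Call a packet *regular* if its energy lies in $(\max\{b^*,L^9\},e^L]$. The other packets are of three kinds.

- Packets with energy above $e^L$ exist only if $e^L=U\eta$. By (2), their total rate is then at most one.
- A packet with energy at most $b^*$ is decoded only if all packets in $[b^*,e^L]$ are. By (P2), there must then be at most $CL$ of the latter. By (1), packets with energy at most $b^*$ contribute at most $CLe^{-L^2/8}=o(1)$ to the throughput.
- By (P2), at most $C\ln L$ packets with energy at most $L^9$ are decoded in a slot.

Irregular packets thus contribute $o(G)$ to the throughput.

Let $\mu$ be the intensity of the regular packets. Its total mass is below $L^2$, and by (2), each device sends regular packets at a rate of at most $L^{-9}$. By (P1), we may delete the irregular packets when bounding loss probabilities from below. Applying (7) with $n=1$ shows that regular packets with energies in any set $\mathcal B$ are decoded at a rate of at most
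$$\sum_{b\in\mathcal B}\mu(b)w_\mu(b)+o(1).\tag{9}$$
Lemma 2 now gives $S\le(c_S+o(1))G$.

Let $P_j(t)=w_\mu(X_j(t))$ if device $j$ sends a regular packet in slot $t$, and $P_j(t)=0$ otherwise. For $f$ as in Lemma 2,
$$\frac1U\sum_j\mathbb E[f(P_j(0))]\le\frac{c_f+o(1)}T.\tag{10}$$

Fix $K>0$ and an integer $\theta\le KT$, and choose a device uniformly at random. It delivers an irregular packet in slots $[-\theta:-1]$ with probability at most $\theta\cdot o(G)/U=o(1)$. The number of regular packets that it sends in these slots has mean at most $KL^2$, so it is at most $L^3$ with probability $1-o(1)$. Conditioning on its transmissions and applying (7), we obtain, uniformly in $\theta\le KT$,
$$\zeta(\theta)\ge\frac1U\sum_j\mathbb E\Big[\prod_{t=-\theta}^{-1}(1-P_j(t))\Big]-o(1).\tag{11}$$

*2) Average AoI:* Let $W=\lfloor KT\rfloor$ and fix a device $j$. Let $P(t)=1$ in every $W$th slot, with an independent uniform phase, and let $P(t)=P_j(t)$ elsewhere. The process
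$$y(t)=\sum_{\theta\ge0}\ \prod_{s=t-\theta}^{t-1}(1-P(s))$$
is stationary and bounded, because the terms with $\theta\ge W$ vanish. It satisfies $y(t+1)=1+(1-P(t))y(t)$. Equating the first and second moments of the two sides gives
$$\mathbb E[Py]=1,\qquad\mathbb E[P(2-P)y^2]=2\mathbb E[y]-1.$$
By the Cauchy–Schwarz inequality, $1=\mathbb E[Py]^2\le2\mathbb E[y]\,\mathbb E[f_\Delta(P)]$. Hence
$$\mathbb E[y]\ge\frac1{2\big(\mathbb E[f_\Delta(P_j(0))]+1/W\big)}.$$
Sum (11) over $\theta<W$, and apply Jensen's inequality over the devices together with (10). This gives
$$\bar\Delta\ge\frac T{2(c_\Delta+1/K)}-o(T).$$
Since $K$ is arbitrary, the converse for the average AoI follows.

*3) AVP:* Fix $\beta\in(0,1)$ and let $f_\beta(p)=f_\zeta(\min\{p,\beta\})$. The product in (11) is at least
$$\exp\Big(-\sum_tf_\beta(P_j(t))\Big)-\sum_t\mathbf 1\{P_j(t)>\beta\}.$$
Both $f_\beta$ and $\mathbf 1\{p>\beta\}$ satisfy the assumptions of Lemma 2, and $c_{f_\beta}\le c_\zeta$. By Jensen's inequality and (10),
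$$\zeta(xT)\ge e^{-c_\zeta x}-x\big(\kappa^{-1}\ln(1/\beta)\big)^{1/k}-o(1).$$
Letting $\beta\to1$ completes the converse.

### B. Achievability

*1) Protocol:* Fix $f\in\{f_S,f_\Delta,f_\zeta\}$ and $0<c<c_f$, and apply Lemma 3. For all sufficiently large $\tau$, the integers $n_i=\lfloor\tau g_i\rfloor$ satisfy
$$\sum_in_if(p_i)>c\tau.\tag{12}$$
Fix such a $\tau$. A *schedule* is a set of distinct points on a circle of length $\tau$, of which $n_i$ belong to class $i$.

Let $\omega=\min\{\alpha T,\ln L\}$ and $D=\lceil T/\sqrt\omega\rceil$. Each device repeats a frame of $\lceil\tau T\rceil$ slots, with an independent uniform phase. A schedule point at position $s$ opens a window of $D$ slots at offset $\lfloor sT\rfloor$. The device marks each new reading with probability $\omega/(\alpha T)$. In a window of class $i$, it sends the first marked reading immediately, with an energy drawn from $\rho_i$. It does so only if at least $e^{(1-\epsilon)L}$ energy units arrived in the $D$ slots before the window.

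Since $D=o(T)$, these stretches of $2D$ slots are disjoint. Since also $E\ge e^L$, the required energy is in the battery. We have $D\eta\ge e^L/L$ and $D\omega/T\to\infty$, so the windows are used independently, each with probability $1-o(1)$.

The resulting intensity is at most the intensity $\mu$ of Lemma 3, and (8) applies with $r=\omega/T\le Le^{-L}$ and $\Lambda\le L$. Given the phase of a device, the probability that $n\le CL$ given windows, of classes $i_1,\dots,i_n$, yield no delivery is therefore at most
$$\prod_{l=1}^n(1-p_{i_l}+o(1))+e^{-L/2}.\tag{13}$$

*2) Throughput and AVP:* For $f=f_S$, (12) and (13) give $S\ge cG$.

For $f=f_\zeta$, take $\tau=x$. Except for a fraction $o(1)$ of the phases, the last $\lfloor xT\rfloor$ slots contain one complete window for every schedule point. Hence $\limsup\zeta(xT)\le\prod_i(1-p_i)^{n_i}\le e^{-cx}$.

*3) Average AoI:* For $f=f_\Delta$, let $\sigma=\tau/\sum_in_if(p_i)<1/c$. Divide the circle into one arc per schedule point, with length $\sigma f(p_i)$ for class $i$. Place each point at the center of its arc.

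Consider an ideal system in which the schedule points refresh the age instantly and independently, with probability $p_i$ for class $i$. Its expected age grows with slope one and is multiplied by $1-p_i$ at each point of class $i$. We have $(1-p)(1+f(p))=1-f(p)$. Hence, on each arc, the unique periodic solution rises from $\sigma/2$ to $\sigma(1+f(p_i))/2$, drops to $\sigma(1-f(p_i))/2$, and returns to $\sigma/2$. Its average is $\sigma/2$.

By (13), for each fixed $s$, $\limsup\zeta(sT)$ is at most the AVP of the ideal system at $s$. Moreover, (13) gives $\zeta(sT)\le Ce^{-s/C}$ for all $s\le L$. The reverse Fatou lemma yields
$$\int_0^{LT}\zeta(\theta)\,\mathrm d\theta\le(\sigma/2+o(1))T.$$

It remains to control larger ages. A window yields a delivery whenever it is used and no other device marks a reading in the chosen slot. Given the device's phase, these events are independent. Each has probability at least $\frac12(1-\omega/T)^U\ge\frac12e^{-2\omega G}=e^{-o(L)}$. Hence $\mathbb E[\Delta_j^2]\le T^2e^{o(L)}$, and
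$$\int_{LT}^\infty\zeta(\theta)\,\mathrm d\theta\le\sqrt{\mathbb E[\Delta_j^2]\,\zeta(LT)}=o(T).\tag{14}$$
Thus $\bar\Delta\le(1+o(1))T/(2c)$. Letting $c\to c_f$ completes the proof of Theorem 1. ∎

## V. AoI Analysis With Battery Emptying

Let $A=\ln G=(1-1/k)\ln L$.

**Theorem 2 (Cost of emptying the battery).** *Let $L\to\infty$.*

*(a) Every battery-emptying protocol satisfies $\bar\Delta\ge(1-o(1))\,U/(2A)$.*

*(b) If $\alpha\ge\eta$, there are $\boldsymbol\pi$-policies with $S\sim S^*$.*

*(c) If $\alpha\ge\eta$ and $E\ge U\eta$, there are $\boldsymbol\pi$-policies with $\bar\Delta\sim U/(2A)$.*

### A. Converse

We may assume that $\bar\Delta\le U/(2A)$. Fix a large $K$. In this subsection, $C$ does not depend on $K$. Let
$$b_0=\min\{E,U\eta/A\},\qquad b_1=\lceil b_0/K\rceil.$$
Call a packet *low* if its energy is below $b_1$, *medium* if it lies in $[b_1,Kb_0]$, and *high* otherwise. By (2), high packets are sent at a total rate of at most $A/K$. By (P2), the number of medium packets decoded in a slot is at most a constant $C_K$. Let $\lambda$ be the total rate at which medium packets are sent.

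*1) Low Packets Must Be Decoded:* For $\theta=\lfloor2U/A\rfloor$, Markov's inequality gives $\zeta(\theta)\le1/4$. A union bound gives $1-\zeta(\theta)\le\theta S/U$, so $S\ge3A/8$. Hence low packets are decoded at a rate of at least one.

Packets with energy at most $b^*$ contribute only $o(1)$ to the throughput, so $b^*<b_1$. We also have $L^9<b_1$ and $Kb_0\le U\eta$. All medium packets are therefore regular.

*2) Rate of Medium Packets:* A low packet is decoded only if its slot contains at most $C_K$ medium packets. Suppose that $\lambda\ge C_K$. By (1), this event has probability at most $\Pi=e^{-\lambda}(e\lambda/C_K)^{C_K}$, both in the actual slot and in the Poisson slot. Packets with energy at most $L^9$ are thus decoded at a rate of at most $C\Pi\ln L$.

In the Poisson slot, a decoded low packet must also be decodable against the low packets alone, and this event is independent of the medium packets. Apply (9), and then Lemma 2 to the low part of $\mu$. Regular low packets are thus decoded at a rate of at most $C\Pi G+o(1)$. It follows that $\Pi\ge1/(CG)$, and hence
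$$\lambda\le(1+o(1))A.\tag{15}$$
This bound also holds if $\lambda<C_K$.

*3) Time Spent at Low Battery Levels:* Let $Z$ be the total energy of the low packets in a slot. If any of them is decoded, so is the strongest, which requires $Z\le(1+1/\gamma)b_1$. At most $CL$ low packets are decoded in a slot, so this event has probability at least $1/(CL)$. Applying (1) to $Z/b_1$ gives $\mathbb E[Z]\le Cb_1A$.

The process $\min\{B_j,b_1\}$ increases by one when a silent device below level $b_1$ harvests. Because the protocol empties the battery, it decreases by $\min\{X_j,b_1\}$ at each transmission. By stationarity,
$$\eta\,\mathbb P[B_j<b_1,X_j=0]=\mathbb E[\min\{X_j,b_1\}].$$
The right-hand side also bounds $\mathbb P[X_j>0]$. Therefore,
$$\frac1U\sum_j\mathbb P[B_j<b_1]\le\frac2{U\eta}\Big(\mathbb E[Z]+b_1\Big(\lambda+\frac AK\Big)\Big)\le\frac CK.\tag{16}$$

*4) Average AoI:* If $\Delta_j(0)\le\theta$, the battery was emptied in the last $\theta$ slots. Then either $B_j(0)<b_1$, or the battery rose to level $b_1$ during these slots. By stationarity, such upward crossings have the same rate as downward crossings, namely $\mathbb P[X_j\ge b_1]$. From (15) and (16),
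$$\zeta(\theta)\ge1-\frac CK-\Big(1+\frac1K+o(1)\Big)\frac{\theta A}U.$$
Integrating the positive part over $\theta$ and letting $K\to\infty$ proves (a).

### B. Achievability

*1) A Family of $\boldsymbol\pi$-Policies:* Apply Lemma 3 with $f=f_S$ and $0<c<c_S$. Let
$$g=\sum_ig_i,\qquad\rho=\frac1g\sum_ig_i\rho_i,\qquad p=\frac1g\sum_ig_ip_i.$$
Then $\mu=gG\rho$ and $gp>c$. In a Poisson slot with intensity $\mu$, a packet drawn from $\rho$ is decoded with probability at least $p-o(1)$.

The policy has three parameters: a number $N\in[1,L-1]$, a level $b_{\mathrm d}\in(e^{(1-\epsilon)L},E]$, and a probability $0<a\le\min\{\eta,Le^{-L}\}$. Let $q=1/(N+1)$. For $b\ge b_{\mathrm d}$, set $\alpha\pi_b=a$. For $b<b_{\mathrm d}$, set
$$\alpha\pi_b=\frac{\eta h_b}{1-h_b+\eta h_b},\qquad h_b=\frac{(1-q)\rho(b)}{q+(1-q)\sum_{b'\ge b}\rho(b')}.$$
Since $h_b\le Le^{-\epsilon L/2}$ and $\alpha\ge\eta$, we have $\pi_b\le1$.

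The device leaves level $b<b_{\mathrm d}$ by transmitting with probability $h_b$. Its holding time at this level is geometric with mean $(1-o(1))/\eta$, and is independent of how it leaves. The *cycles* between transmissions are thus independent and identically distributed. With probability $1-q$, a cycle is *short* and ends with a packet drawn from $\rho$. Otherwise, it reaches level $b_{\mathrm d}$ and ends with a packet that we call a *dump*. On average, there are $N$ short cycles between dumps.

At every level, the transmission probability is at most $r=e^{-\epsilon L/3}$, so (8) applies.

*2) Throughput:* Take
$$N=gG\ln L,\qquad b_{\mathrm d}=\lfloor e^{(1-\epsilon)L}\rfloor+1,\qquad a=\frac1{U\ln L}.$$
Since $1/\eta\le Ue^{-L}$, the mean time between dumps exceeds $U\ln L$ by only $o(U)$. The dumps therefore have total intensity $o(1)$, and the short cycles produce the intensity $(1-o(1))\mu\le\mu$. By (8) with $n=1$, we get $S\ge(gp-o(1))G$. Letting $c\to c_S$ proves (b).

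*3) Average AoI:* Now $e^L=U\eta$. Fix $\vartheta\in(0,1)$ and take
$$W=\frac U{\vartheta A},\qquad N=\frac{gG}{2A},\qquad b_{\mathrm d}=\lceil\eta W\rceil,\qquad a=\frac{\ln L}W.$$
A cycle that ends with a dump has mean length $(1+o(1))W$ and variance $o(W^2)$. Given its energy, a short cycle has root-mean-square length at most $CUe^{-\epsilon L}$. The dumps thus have total intensity $(1+o(1))\vartheta A$, and the short cycles produce an intensity of at most $\mu$.

Let $\mu'$ be the overall intensity and let $s=\sum_b\rho(b)w_{\mu'}(b)$. Considering the slots without a dump, we obtain
$$s\ge(p-o(1))e^{-(1+o(1))\vartheta A}=G^{-\vartheta+o(1)}.$$
In particular, $Ns\to\infty$.

Consider an auxiliary system in which dumps are lost and every other packet of energy $b$ is delivered independently with probability $w_{\mu'}(b)$. Its refreshes form a renewal process. Let $Y$ be the inter-refresh time. It contains at least $i$ dumps with probability $\xi^i$, where $\xi=1/(1+Ns)$ satisfies $\xi\ge1/L$ and $\xi\to0$. Its short cycles have a total root-mean-square length of at most $CUe^{-\epsilon L}/s=o(\xi W)$. Hence
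$$\mathbb E[Y]\sim\xi W,\qquad\mathbb E[Y^2]\sim\xi W^2,$$
and the auxiliary average AoI is $\mathbb E[Y(Y+1)]/(2\mathbb E[Y])\sim W/2$. From any battery level, the auxiliary system refreshes within $3W$ slots with probability $1-o(1)$. Its AVP at $LW$ is therefore at most $e^{-L/C}$.

In $LW$ slots, a device sends at most $L^2$ packets on average. It thus sends at most $e^{\epsilon L/12}$ packets, except with probability $e^{-L/C}$. By (8), for $\theta\le LW$, the true AVP exceeds the auxiliary AVP by at most $e^{-L/C}$. Consequently,
$$\int_0^{LW}\zeta(\theta)\,\mathrm d\theta\le(1+o(1))\frac W2,\qquad\zeta(LW)\le e^{-L/C}.\tag{17}$$

To control larger ages, start the true system at time $0$ from arbitrary battery levels. A transmission by a given device in a slot $t\ge W$ is of one of three kinds.

- It is a dump. This has probability at most $a$.
- It ends a short cycle that follows a dump in $[0:t-1]$. Summing over the slot of the latest dump bounds the probability by $aN$.
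- It ends a short cycle before the first dump. The battery must then have stayed at or below $e^{(1-\epsilon)L}$ throughout. In each stretch of $\lceil3e^{(1-\epsilon)L}/\eta\rceil$ slots, the battery exceeds this level with conditional probability at least $q/2$. There are at least $e^{\epsilon L}/(4A)$ such stretches before slot $t$. Since $\alpha\pi_b\le\eta$, this kind has probability at most $\eta e^{-L}=1/U$.

We have $Ua(N+1)=O(G\ln L)=o(L)$. All other devices are therefore silent in slot $t$ with probability at least $e^{-o(L)}$. Independently of them, the tagged device transmits in $[W,3W]$ with probability at least $1/2$. It thus refreshes within $3W$ slots with probability at least $e^{-o(L)}$, whatever the initial levels.

By the Markov property, $\mathbb E[\Delta_j^2]\le W^2e^{o(L)}$. Combining this with (17), as in (14), gives $\bar\Delta\le(1+o(1))U/(2\vartheta A)$. Letting $\vartheta\to1$ and using (a) proves (c). ∎

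## VI. Conclusions

We characterized the asymptotic performance of feedback-free random access with independent stationary energy-harvesting devices and threshold-based SIC. There are three main results.

i) When readings are frequent enough, the optimal gain from SIC is of order $L^{1-1/k}$, where $L=\ln\min\{E,U\eta\}$. The exponent jumps at the code rates $\frac12\log_2(1+1/m)$, $m=1,2,\dots$

ii) The leading constants for the throughput, the average AoI, and the AVP all follow from (4). These metrics value a packet of reliability $p$ as $p$, $p/(2-p)$, and $-\ln(1-p)$, respectively.

iii) Emptying the battery limits the AoI gain to order $\ln L$, although it preserves the optimal throughput when $\alpha\ge\eta$.

The error terms vanish slowly, so these results are scaling laws and do not predict the performance of small batteries. We have not obtained a closed form for $\kappa$ when $\gamma\le1$, or a matching upper bound in Theorem 2(a) when $E<U\eta$ or $\alpha<\eta$. Decoding errors at a fixed blocklength, fading, and joint decoding are outside our model.
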